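\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Turnpike properties for zero-sum stochastic linear quadratic differential games with a privately observed regime}
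\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study a zero-sum stochastic linear quadratic (SLQ) differential game with affine terms in which one component of the Markovian regime is observed only by the minimizer, whose piecewise constant actions may signal it. This component enters the payoff but not the dynamics, is independent of the public component, and has positive jump rates between all its states. Under uniform convexity-concavity and mean-square stability, we prove that the game has a value $V_T$ and that $V_T-\rho T$ converges as $T\to\infty$, for a constant $\rho$. It follows that the informed player has a turnpike in strategies: given the initial data and $\varepsilon>0$, a single strategy, modified only on a terminal window of fixed length, is $\varepsilon$-optimal in total payoff for all long horizons. The exponential turnpike property of complete information games does not survive. In an example with three regimes, the error in the value is at least of order $1/T$ along a sequence of horizons, and asymptotically optimal states approach no horizon-independent process. Convergence is proved by dilating time, which shows that the value is asymptotically concave in the horizon.

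\medskip
\noindent{\bf Keywords:} Zero-sum stochastic differential games; Linear quadratic; Turnpike property; Regime switching; Incomplete information.

\section{Introduction}\label{s1}

Let $(\Omega,\mathcal F,\PP)$ be the canonical space of four independent objects: a one-dimensional Brownian motion $W$, an irreducible Markov chain $\beta$ on a finite set $\mathcal S_0$, a Markov chain $\theta$ on a finite set $\mathcal S_1$ with generator $\Lambda=[\lambda_{aa'}]$, and a sequence $\zeta$ of independent uniform random variables. The regime is $\alpha=(\beta,\theta)$. We call $\beta$ its \emph{public} and $\theta$ its \emph{private} component, and define filtrations $\FF^0\subset\FF$ by
\[
\mathcal F^0_t=\sigma(W(s),\beta_s:s\le t),\qquad \mathcal F_t=\sigma(\zeta,W(s),\alpha_s:s\le t).
\]
For a filtration $\GG$, let $L^2_\GG(0,T)$ be the Hilbert space of square-integrable $\GG$-progressive processes, with norm $\|\cdot\|$. Their dimension will be clear from the context.

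An \emph{initial triple} $z=(x,j,p)$ specifies $X(0)=x\in\R^n$, $\beta_0=j$ and the law $p$ of $\theta_0$, written as a row vector. With $u=(u_1,u_2)\in\R^{m_1}\times\R^{m_2}$, the state equation is
\begin{equation}\label{state}
dX=[A(\beta_t)X+B(\beta_t)u+b(\beta_t)]\,dt+[C(\beta_t)X+D(\beta_t)u+\sigma(\beta_t)]\,dW .
\end{equation}
Writing $y=(X,u)$, we consider the performance functional
\begin{equation}\label{payoff}
J_T(z;u_1,u_2)=\E\int_0^T\ell(\alpha_t,y(t))\,dt,\qquad \ell(i,y)=\langle H(i)y,y\rangle+2\langle q(i),y\rangle,
\end{equation}
where the matrices $H(i)$, $i\in\mathcal S_0\times\mathcal S_1$, are symmetric.

Player 1 minimizes and observes everything. Player 2 maximizes and observes $W$, $\beta$ and the actions, hence also $X$, but sees neither $\theta$ nor the running payoff. A \emph{strategy of Player 1} consists of a finite partition of $[0,T)$, a finite set of actions, and measurable rules selecting the action on each interval $[t_k,t_{k+1})$. These rules may use the paths of $W,\alpha,u_2$ up to $t_k$ and finitely many coordinates of $\zeta$. He chooses the partition and the action set freely. A \emph{strategy of Player 2} is a map $\tau$ assigning to each right-continuous step function $\mathbf a:[0,T)\to\R^{m_1}$ a process $\tau(\mathbf a)\in L^2_{\FF^0}(0,T)$. It must be nonanticipative: $\tau(\mathbf a)=\tau(\mathbf a')$ on $[0,t)$ whenever $\mathbf a=\mathbf a'$ on $[0,t)$. By induction on $k$, two strategies determine a unique control pair, in which $u_2$ is the finite sum $\sum_{\mathbf a}1_{\{u_1=\mathbf a\}}\tau(\mathbf a)$.

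\medskip
\noindent\textbf{Problem (P-ZLQ)$_T$.} For an initial triple $z$, decide whether the inf-sup and the sup-inf of \eqref{payoff} over strategies have a common value $V_T(z)$, and find strategies that guarantee it up to an arbitrarily small error.
\medskip

When $\mathcal S_1$ is a singleton and $b,\sigma,q$ vanish, the model is that of Li, Wu and Zhang \cite{LWZ}. Under uniform convexity-concavity and stability, they prove that the coupled Riccati equations converge exponentially. They deduce an estimate of the form
\begin{equation}\label{exp}
\E|X_T(t)-X_\infty(t)|^2\le K(1+|x|^2)\big[e^{-\mu t}+e^{-\mu(T-t)}\big],\qquad 0\le t\le T,
\end{equation}
for the equilibrium states, and likewise for the controls. Thus a long game can be played, except near its end, without reference to its horizon. We ask whether this remains true when the regime is not common knowledge. Player 1 then reveals his information by using it. His problem is no longer convex in the state, and the value is no longer given by a Riccati equation.

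For complete information, Sun \cite{Sun} solved the finite-horizon game under uniform convexity-concavity. Turnpike theorems for SLQ control were obtained in \cite{SWY} and, with regime switching, in \cite{MWY}. Sun and Yong \cite{SY} treated zero-sum games with affine terms and no switching. The operator representation in Section \ref{s2} comes from \cite{SY,LWZ}.

Games with one informed player go back to Aumann and Maschler \cite{AM}. Renault \cite{Ren} proved that the long-run average value exists when the private state is a Markov chain in discrete time; see \cite{Shai} for recent work on the related discounted values. Discounted continuous-time versions are characterized in \cite{CRRV,Gen}. These models contain no controlled diffusion. Differential games with a fixed private type and bounded data are studied in \cite{Car,CR1}. Representations of their value as an optimum over information processes appear in \cite{CR2,Gru}, and formula \eqref{rep} below is of this kind. Finite-horizon linear quadratic games with a fixed private type are considered in \cite{Hex,GXR}. We know of no earlier theorem on the convergence of $V_T-\rho T$, or on turnpikes, for a differential game with a privately observed Markov regime and observed actions.

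Our results hold under the two assumptions of \cite{LWZ} together with positivity of the jump rates of $\theta$; see (A1)--(A3) below. The contributions are the following.
\begin{enumerate}
\item The game has a value (Theorem \ref{t:value}), and there are a constant $\rho$ and a continuous function $h$ with
\begin{equation}\label{main}
\lim_{T\to\infty}\ \sup_z\frac{|V_T(z)-\rho T-h(z)|}{1+|x|^2}=0
\end{equation}
(Theorem \ref{t:conv}). The diffusion may be controlled by both players, degenerate, or absent.

\item Far from the terminal time, the regret of Player 1 in the finite-horizon game is close to his regret in the stationary game defined by $(\rho,h)$. Consequently, for each $z$ and $\varepsilon>0$, one strategy is $\varepsilon$-optimal for all long horizons after a modification on a terminal window whose length does not depend on $T$ (Theorem \ref{t:turnpike}). Here $\varepsilon$ bounds the total loss, not the loss per unit time. This is an approximate form of the turnpike property introduced by Shapiro \cite{Shap} for decision rules.

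\item Neither statement can be upgraded to its complete information counterpart. In an example with affine terms, the error in \eqref{main} is at least $c/T$ along a sequence of horizons, and \eqref{exp} fails even if the exponential is replaced by an arbitrary function tending to zero (Theorem \ref{t:example}).
\end{enumerate}

The example also explains why \eqref{main} is delicate. Optimal signalling can drive the state around a cycle whose phase is never forgotten, although the regime mixes exponentially fast. One must show that the phase can be shifted at negligible cost. In weak KAM theory this is done by running a minimizing curve slightly faster or slower \cite{Fat,BS,DS}; see \cite{MT} for weakly coupled systems. We borrow that idea. Here, however, changing the speed changes the law of the regime, and therefore changes what Player 2 infers and how she responds. The main work, in Theorem \ref{t:concave}, is to show that the second-order effect of these changes vanishes as $T\to\infty$.

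Section \ref{s2} gives estimates that are uniform in the information disclosed. Section \ref{s3} proves the existence of the value and a dynamic programming principle. Section \ref{s4} studies the dependence on the horizon, and Section \ref{s5} proves \eqref{main} and the turnpike property. Section \ref{s6} contains the example.

\section{Preliminaries}\label{s2}

Let $J^0_T$ be the functional \eqref{payoff} with $x,b,\sigma,q$ equal to zero. We use the following assumptions.

\medskip
\noindent\textbf{(A1).} There is $\delta>0$ such that, for all $T>0$, all initial regimes and all square-integrable controls adapted to $(W,\alpha)$,
\[
J_T^0(u_1,0)\ge\delta\|u_1\|^2,\qquad J_T^0(0,u_2)\le-\delta\|u_2\|^2 .
\]
\textbf{(A2).} The solutions of the free equation $dX=A(\beta_t)Xdt+C(\beta_t)XdW$ satisfy $\E|X(t)|^2\le Ke^{-\mu t}|X(0)|^2$ for some $K,\mu>0$.

\medskip
\noindent\textbf{(A3).} There is $\lambda_*>0$ with $\lambda_{aa'}\ge\lambda_*$ for all $a\ne a'$.

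\begin{remark}
(A1) is a condition on the complete information game. By conditioning on $(\zeta,\theta_0)$, it extends to $\FF$-adapted controls and any $p$. (A2) is equivalent to $L^2$-stability \cite[Corollary 2.1]{LWZ}. (A3) is void for one private regime and means irreducibility for two.
\end{remark}

We assume (A1)--(A2) throughout, and (A3) from Section \ref{s4} on. The positive constants $K,\mu$ may change from line to line. They never depend on the horizon, the initial triple, a filtration or a strategy. We write $\varkappa=1+|x|^2$ and $\|\varphi\|_*=\sup_z|\varphi(z)|/(1+|x|^2)$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and $r'$ is the exponent conjugate to $r$.

\begin{definition}
A \emph{disclosure} is a filtration $\GG$ with $\FF^0\subset\GG\subset\FF$. We denote by $\Pi_\GG$ the orthogonal projection onto $L^2_\GG(0,T)$, so that $\Pi_\GG f(t)=\E[f(t)|\cG_t]$.
\end{definition}

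We shall need moments slightly above the second, uniformly in $\GG$. Put $I_k=[k,k+1)\cap[0,T]$ and
\[
|f|_{r,k}=\Big\|\Big(\int_{I_k}|f(t)|^2dt\Big)^{1/2}\Big\|_r .
\]
Call a family of linear operators on processes \emph{local} if, for some $r_0>2$ and $K,\mu>0$ common to the family, its members $\cT$ satisfy
\[
|\cT f|_{r,k}\le K\sum_le^{-\mu|k-l|}|f|_{r,l},\qquad r_0'\le r\le r_0 .
\]
Sums, products and adjoints of local operators are local, and so is multiplication by a bounded process. For $\FF$-progressive $f,g$, let $\xi=\cL(f,g)$ solve
\[
d\xi=(A\xi+f)\,dt+(C\xi+g)\,dW,\qquad \xi(0)=0 .
\]
Extend $\cL$ to nonadapted inputs by first applying $\Pi_\FF$. By (A2), $\sup_t\E|\xi(t)|^2\le K\|(f,g)\|^2$.

We use the Riesz--Thorin theorem for mixed norms \cite{BP}, and Stein's inequality \cite{St}: $|\Pi_\GG f|_{r,k}\le K_r|f|_{r,k}$ for $1<r<\infty$, with $K_r$ independent of the filtration. The next proof combines the devices of Meyers \cite{Mey} and Combes--Thomas \cite{CT}.

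\begin{lemma}\label{l:local}
The operators $\Pi_\GG$ and $\cL$ are local, and free solutions satisfy $|X|_{r,k}\le Ke^{-\mu k}|x|$ for $r$ near $2$. If a family $\cT$ is local and its $L^2$ norms are at most $c<1$, then $(I-\cT)^{-1}$ is local.
\end{lemma}

\begin{proof}
For $\Pi_\GG$ this is Stein's inequality. The block of $\cL$ from $I_l$ to $I_k$ vanishes for $k<l$. For $k\ge l$ its norm is at most $Ke^{-\mu(k-l)}$ when $r=2$, by (A2). It is at most $Ke^{K(k-l)}$ when $r\in\{3/2,3\}$, by the Burkholder--Davis--Gundy inequality on successive short intervals. Interpolation gives exponential decay for $r$ near $2$. Free solutions are treated in the same way.

A local $\cT$ is bounded for the norm $(\sum_k|f|_{r,k}^r)^{1/r}$ when $r_0'\le r\le r_0$. By interpolation, its norm is at most $c'=(1+c)/2$ for $r$ close to $2$. Conjugate $\cT$ by the operator that multiplies by $e^{\pm\nu k}$ on $I_k$. This changes it by an operator of norm at most $K\sum_{d\in\mathbb Z}e^{-\mu|d|}(e^{\nu|d|}-1)$, which is less than $(1-c')/2$ for small $\nu>0$. The Neumann series of the two conjugates show that the $(k,l)$ block of $(I-\cT)^{-1}$ has norm at most $Ke^{-\nu|k-l|}$.
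\end{proof}

Set $\cN u=(\cL(Bu,Du),u)$ and $\cM=\cN^*H(\alpha)\cN$. Both are local. On $L^2_\GG(0,T)$, half the gradient of $J_T$ at $u$ is
\[
\nabla(u)=\Pi_\GG\cN^*\big(H(\alpha)y+q(\alpha)\big),\qquad y=(X,u).
\]

\begin{proposition}\label{p:LQ}
For every disclosure $\GG$, the functional $J_T(z;\cdot)$ has a unique saddle point $\bar u_T$ in $L^2_\GG(0,T)$. Let $\bar y_T=(\bar X_T,\bar u_T)$, and let $U_T(z;\GG)$ be the saddle value. For some $r_0>2$ the following hold.
\begin{description}
\item[(i)] $|\bar y_T|_{r_0,k}\le K(1+e^{-\mu k}|x|)$ and $\E|\bar X_T(t)|^2\le K(1+e^{-\mu t}|x|^2)$.
\item[(ii)] $U_T$ is a quadratic polynomial in $x$ whose nonconstant coefficients are bounded by $K$.
\item[(iii)] $|J_T(z;u)-U_T(z;\GG)|\le K\|u-\bar u_T\|^2$ for $u\in L^2_\GG(0,T)$.
\item[(iv)] For $t\le T\le T'$, we have $|U_{T'}-U_T|\le K(T'-T)\varkappa$ and
\[
\E\int_t^{(t+1)\wedge T}|\bar y_{T'}-\bar y_T|^2ds\le K(1+e^{-\mu T}|x|^2)\,e^{-\mu(T-t)} .
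\]
\end{description}
\end{proposition}

\begin{proof}
By (A1), saddle points are exactly the zeros of $\nabla$. Let $\mathcal J(u_1,u_2)=(u_1,-u_2)$. For adapted $u$ the cross terms cancel, and
\[
\langle\mathcal J\cM u,u\rangle=J^0_T(u_1,0)-J^0_T(0,u_2)\ge\delta\|u\|^2 .
\]
Hence, for a small fixed $c>0$, the operator $\cT=\Pi_\GG(I-c\mathcal J\cM)\Pi_\GG$ has squared norm at most $1-2c\delta+Kc^2<1$. So $\Pi_\GG\cM$ is invertible on $L^2_\GG(0,T)$, and its inverse $\mathcal R=c(I-\cT)^{-1}\Pi_\GG\mathcal J$ is local by Lemma \ref{l:local}. For every $u\in L^2_\GG(0,T)$,
\begin{equation}\label{newton}
\bar u_T=u-\mathcal R\nabla(u),\qquad J_T(z;u)-U_T(z;\GG)=\langle\cM(u-\bar u_T),u-\bar u_T\rangle .
\end{equation}
This gives existence, uniqueness and (iii).

Taking $u=0$ shows that $\bar y_T$ is affine in $x$. Its constant part has block norms at most $K$, and its linear part has block norms at most $Ke^{-\mu k}|x|$. This proves (ii) and the first half of (i). The second half follows by averaging the standard bound $\E|X(t)|^2\le K(1+\E|X(s)|^2+\E\int_s^t|u|^2)$ over $s\in[t-1,t]$, or by taking $s=0$ if $t<1$.

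For (iv), apply \eqref{newton} on $[0,T']$ with $u$ equal to $\bar u_T$ extended by zero. By causality and the stationarity of $\bar u_T$,
\[
\nabla(u)=\Pi_\GG\cN^*\big[1_{[T,T']}(Hy+q)\big].
\]
On $[T,T']$ we have $y=(X,0)$ with $\E|X(s)|^2\le K(1+e^{-\mu T}|x|^2)$. Thus $\|\nabla(u)\|^2$ and $|J_{T'}(z;u)-U_T|$ are at most $K(T'-T)\varkappa$, which gives the first claim. The second follows from the locality of $\cN\mathcal R\Pi_\GG\cN^*$.
\end{proof}

\begin{remark}\label{r:fixed}
By (iv), $\bar y_T$ converges as $T\to\infty$, and \eqref{exp} holds for each \emph{fixed} disclosure, in particular under complete information. The difficulty is that the best disclosure depends on $T$.
\end{remark}

\section{The solvability of the game with a private regime}\label{s3}

A strategy of Player 1 that ignores $u_2$ will be called a \emph{plan}. Equivalently, a plan on $[0,t)$ is an $\FF$-adapted step process $v$ that has finitely many possible paths and uses finitely many coordinates of $\zeta$. Let $\cV_t$ be the set of these plans, $\cV_0$ consisting of the empty plan. A plan generates the disclosure $\GG^v$ given by
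\[
\cG^v_s=\mathcal F^0_s\vee\sigma\big(v(s'):s'\le s,\ s'<t\big).
\]
Against $v\in\cV_T$, strategies of Player 2 produce controls in $L^2_{\GG^v}(0,T)$. They produce every bounded control $w$ in this space. Indeed, given the actions observed so far, $w$ agrees with a bounded $\FF^0$-progressive process, and Player 2 may play zero once the observed path leaves those of $v$. Hence $v$ guarantees exactly
\[
\Gamma_T(z;v)=\max_{w\in L^2_{\GG^v}(0,T)}J_T(z;v,w).
\]
Define $V_T(z)=\inf_{v\in\cV_T}\Gamma_T(z;v)$. Theorem \ref{t:value} will show that this is the value.

\begin{proposition}\label{p:rep}
We have
\begin{equation}\label{rep}
V_T(z)=\inf\{U_T(z;\GG):\GG\text{ is a disclosure}\}.
\end{equation}
The function $x\mapsto V_T(x,j,p)-K|x|^2$ is concave, and
\begin{equation}\label{lip}
|V_T(x,j,p)-V_T(x',j,p)|\le K(1+|x|+|x'|)|x-x'|,\qquad\|V_{T'}-V_T\|_*\le K|T'-T| .
\end{equation}
If $v\in\cV_T$, $w\in L^2_{\GG^v}(0,T)$ and $\bar u$ is the saddle point for $\GG^v$, then
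\begin{equation}\label{near}
\|(v,w)-\bar u\|^2\le K\big[\Gamma_T(z;v)-V_T(z)\big]+K\big[\Gamma_T(z;v)-J_T(z;v,w)\big].
\end{equation}
\end{proposition}

\begin{proof}
Clearly $\Gamma_T(z;v)\ge U_T(z;\GG^v)$. Conversely, given $\GG$, approximate its saddle control $\bar u_1$ in $L^2$ by $\GG$-adapted step processes $v$ with finitely many values. Since all of $\zeta$ can be simulated from one coordinate, each of them has the same joint law with $(W,\alpha)$ as a plan. As $\GG^v\subset\GG$, we have $\Gamma_T(z;v)\le\max_{w\in L^2_\GG}J_T(z;v,w)$, and the right side tends to $U_T(z;\GG)$. This proves \eqref{rep}. The concavity and \eqref{lip} now follow from Proposition \ref{p:LQ}(ii),(iv).

Let $w^v$ be the best response to $v$. By (A1) and \eqref{rep},
\[
\delta\|v-\bar u_1\|^2\le J_T(z;v,\bar u_2)-U_T(z;\GG^v)\le\Gamma_T(z;v)-V_T(z),
\]
and $\delta\|w-w^v\|^2\le\Gamma_T(z;v)-J_T(z;v,w)$. Subtracting the first-order conditions for $w^v$ and $\bar u_2$ gives $\|w^v-\bar u_2\|\le K\|v-\bar u_1\|$. These three bounds yield \eqref{near}.
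\end{proof}

For $v\in\cV_t$ and $w\in L^2_{\GG^v}(0,t)$, put $p_t=\PP(\theta_t=\cdot\,|\cG^v_t)$ and $z_t=(X(t),\beta_t,p_t)$. For Borel $\varphi$ with $\|\varphi\|_*<\infty$, define
\[
J_t(z;v,w;\varphi)=J_t(z;v,w)+\E\varphi(z_t),\qquad\Gamma_t(z;v;\varphi)=\sup_wJ_t(z;v,w;\varphi).
\]
Let $\cV_T(v)$ be the set of plans on $[0,T)$ that extend $v$. A \emph{continuation} of $w$ against $v'\in\cV_T(v)$ is a $w'\in L^2_{\GG^{v'}}(0,T)$ equal to $w$ on $[0,t)$. By (A1) there is a unique best continuation.

\begin{lemma}\label{l:splice}
The functions $V_T$ are upper semicontinuous. Let $t<T$, $v\in\cV_t$ and $w\in L^2_{\GG^v}(0,t)$. For $v'\in\cV_T(v)$ and the best continuation of $w$ against it,
\begin{equation}\label{cond}
\E\Big[\int_t^T\ell(\alpha_s,y(s))\,ds\,\Big|\,\cG^v_t\Big]\ge V_{T-t}(z_t)\quad\text{a.s.}
\end{equation}
Moreover, with $w'$ ranging over continuations of $w$,
\begin{equation}\label{splice}
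J_t(z;v,w;V_{T-t})=\inf_{v'\in\cV_T(v)}\max_{w'}J_T(z;v',w').
\end{equation}
In particular, $w\mapsto J_t(z;v,w;V_{T-t})+\delta\|w\|^2$ is concave.
\end{lemma}

\begin{proof}
For a fixed plan, $\Gamma_T$ is a supremum over $\tau$ of functions affine in $p$. It is thus a bounded convex function on a simplex, hence upper semicontinuous in $p$. It is also quadratic in $x$, with coefficients bounded in $(j,p)$. So it is upper semicontinuous in $z$, and so is $V_T$. By the Lindel\"of property applied to strict epigraphs, there is a sequence $v_k\in\cV_{T-t}$ with $V_{T-t}=\inf_k\Gamma_{T-t}(\cdot\,;v_k)$ everywhere.

Take a regular conditional probability given $\cG^v_t$ and shift time by $t$. The state $X(t)$ is then constant, and the increments of $W$ and the shifted regime have the law prescribed by $z_t$. Given $\theta_t$, they are independent of $(\zeta,\theta|_{[0,t]})$, which can therefore be simulated from $\theta_t$ and a uniform variable. So the shifted $v'$ is, in law, a plan in $\cV_{T-t}$, and its paths lie in a fixed finite set.

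For each initial public regime, the strategies of Player 2 restricted to this set form a separable Hilbert space. Choose a dense sequence $\tau_k$ in each, and let $Y_k$ be the conditional payoff on $[t,T]$ when she switches to $\tau_k$ at time $t$. By the definition of $V_{T-t}$, we have $\sup_kY_k\ge V_{T-t}(z_t)$ a.s. She may switch on any event of $\cG^v_t$, so the conditional payoff of her best continuation dominates every $Y_k$. This proves \eqref{cond}, and the inequality $\le$ in \eqref{splice}.

For the converse, extend $v$ by the shifted plan $v_k$, with fresh randomization, where $k\le N$ minimizes $\Gamma_{T-t}(z_t;v_k)$. Since $w$ is fixed, this is a plan. Conditioning as above, every continuation earns at most
\[
J_t(z;v,w)+\E\min_{k\le N}\Gamma_{T-t}(z_t;v_k).
\]
Monotone convergence as $N\to\infty$ proves \eqref{splice}. Finally, $J_T(z;v',w')+\delta\|1_{[0,t)}w'\|^2$ is concave in $w'$, and partial maximization and infima preserve concavity.
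\end{proof}

\begin{theorem}\label{t:value}
Let (A1)--(A2) hold. Problem (P-ZLQ)$_T$ has the value $V_T$, which is convex in $p$, and Player 2 has an optimal strategy. For $t\le T$ and $v\in\cV_t$,
\begin{equation}\label{dpp}
\inf_{v'\in\cV_T(v)}\Gamma_T(z;v')=\Gamma_t(z;v;V_{T-t}).
\end{equation}
Consequently, $V_T(z)=\inf_{v\in\cV_t}\Gamma_t(z;v;V_{T-t})$.
\end{theorem}

\begin{proof}
We may assume $t<T$. Let $\Gamma^*$ be the left side of \eqref{dpp}. Consider the nonanticipative maps $\tau$ from step functions on $[t,T)$ into $L^2_{\GG^v}(0,T)$; in particular, all $\tau(\mathbf a)$ agree on $[0,t)$. Give this space the product of the weak topologies. For $v'\in\cV_T(v)$, the payoff $J_T(z;v',\tau)$ is a norm-continuous concave function of finitely many coordinates of $\tau$, hence upper semicontinuous. Its supremum is $\Gamma_T(z;v')$.

A lottery among $v^1,\dots,v^N\in\cV_T(v)$, drawn with an unused coordinate of $\zeta$, again belongs to $\cV_T(v)$. Its payoff against $\tau$ is the corresponding average. This payoff is concave in $\tau$, and affine and continuous on the compact simplex of lotteries. Fan's minimax theorem \cite{Fan} therefore gives
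\[
\sup_\tau\min_{i\le N}J_T(z;v^i,\tau)\ge\Gamma^* .
\]
For each finite subset of $\cV_T(v)$ and each $\varepsilon\in(0,1)$, choose a $\tau$ earning at least $\Gamma^*-\varepsilon$ against that subset. This defines a net. Each coordinate $\tau(\mathbf a)$ is eventually bounded, by (A1), because the subsets eventually contain the plan ``$v$ followed by $\mathbf a$''. A universal subnet thus converges weakly in every coordinate to a nonanticipative $\tau^*$. By upper semicontinuity,
\begin{equation}\label{taustar}
J_T(z;v',\tau^*)\ge\Gamma^*\qquad\text{for all }v'\in\cV_T(v).
\end{equation}
Let $w$ be the restriction of $\tau^*$ to $[0,t)$. By \eqref{taustar} and \eqref{splice}, $\Gamma^*\le J_t(z;v,w;V_{T-t})$. The reverse inequality in \eqref{dpp} is immediate from \eqref{splice}.

Now take $t=0$. Any strategy of Player 1 generates against $\tau^*$ a control that is itself a plan, with the same play. So $\tau^*$ guarantees $V_T(z)$ against all strategies, while plans guarantee $V_T(z)+\varepsilon$ for Player 1. Finally, plans may depend on $\theta_0$, so
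\[
V_T(x,j,p)=\sup_\tau\sum_{a:\,p(a)>0}p(a)\inf_vJ_T(x,j,\delta_a;v,\tau),
\]
where $\delta_a$ is the point mass at $a$. This is convex in $p$.
\end{proof}

\section{Asymptotic properties of the value function}\label{s4}

We first show that $V_T$ stays within a bounded distance of a linear function of $T$.

\begin{proposition}\label{p:compact}
Let (A1)--(A3) hold. There is $\rho\in\R$ such that $g_T=V_T-\rho T$ satisfies $\|g_T\|_*\le K$. Every sequence of horizons tending to infinity has a subsequence along which $g_T$ converges in $\|\cdot\|_*$ to a continuous function.
\end{proposition}

\begin{proof}
We use the following fact twice. If $\Phi+\delta\|\cdot\|^2$ is concave, then
\begin{equation}\label{fact}
\Phi(w)\le\Phi(w_0)+c+K\|w-w_0\|^2\ \text{ for all }w\quad\Longrightarrow\quad\sup\Phi\le\Phi(w_0)+(1+K/\delta)c .
\end{equation}
To see this, apply the hypothesis at $w_0+\lambda(w-w_0)$ with $\lambda=\delta/(K+\delta)$, and bound $\Phi$ at that point from below by concavity.

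\emph{Step 1. A short silence is cheap.} We claim that, for $0<s\le1$,
\begin{equation}\label{silent}
V_{T+s}(x,j,p)\le\E V_T(x,\beta_s,pe^{s\Lambda})+K\sqrt s\,\varkappa .
\end{equation}
Let $\Phi(w)=J_s(z;0,w;V_T)$, and denote the expectation in \eqref{silent} by $\bar V$. Under the zero plan, $p_s=pe^{s\Lambda}$ and
\[
\E|X(s)-x|^2\le K(s\varkappa+\|w\|^2),\qquad|\E X(s)-x|\le K(s\sqrt\varkappa+\sqrt s\,\|w\|).
\]
By Proposition \ref{p:rep}, there are vectors $d(j')$ of length at most $K\sqrt\varkappa$ with
\[
V_T(x',j',p_s)\le V_T(x,j',p_s)+\langle d(j'),x'-x\rangle+K|x'-x|^2 .
\]
Since $\PP(\beta_s\ne j)\le Ks$, it follows that $\Phi(w)\le\bar V+Ks\varkappa+K\|w\|^2$. By \eqref{lip}, $|\Phi(0)-\bar V|\le K\sqrt s\,\varkappa$. Now \eqref{silent} follows from Lemma \ref{l:splice}, \eqref{fact} and \eqref{dpp}.

\emph{Step 2. Dependence on $(j,p)$.} Let $V_T^+$ and $V_T^-$ be the supremum and infimum of $V_T(0,\cdot,\cdot)$. Let $c_0>0$ bound from below all transition probabilities of $\beta$ and of $\theta$ over unit time. Then $pe^\Lambda\ge c_0p^*$ componentwise for any probability vector $p^*$. Convexity in $p$, \eqref{silent} and \eqref{lip} give
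\[
V_T^+-K\le V^+_{T+1}\le c_0^2V_T^-+(1-c_0^2)V_T^++K .
\]
Thus $V_T^+-V_T^-\le K$. Fixing a triple $z^\circ$ with zero state, we obtain
\begin{equation}\label{osc}
|V_T(z)-V_T(z^\circ)|\le K\varkappa .
\end{equation}
For small $s$, we have $pe^{s\Lambda}\ge(1-Ks)p$, and every entry of $pe^{s\Lambda}$ is at least $s/K$. If all entries of $p-p'$ are at most $s^2$ in modulus, then $pe^{s\Lambda}\ge(1-Ks)p'$. Convexity, \eqref{silent}, \eqref{osc} and \eqref{lip} now give $V_T(x,j,p)\le V_T(x,j,p')+K\sqrt s\,\varkappa$. So the $V_T$ are equicontinuous on bounded sets.

\emph{Step 3. Approximate additivity.} With $c=1+e^{-\mu t}|x|^2$, we claim that
\begin{equation}\label{add}
|V_{t+T}(z)-V_t(z)-V_T(z^\circ)|\le Kc .
\end{equation}
Choose $v\in\cV_t$ with $\Gamma_t(z;v)\le V_t(z)+1$, and let $w_0$ be the best response. By \eqref{near} and Proposition \ref{p:LQ}(i), the pair $(v,w)$ gives $\E|X(t)|^2\le K(c+\|w-w_0\|^2)$. By \eqref{osc}, the function $\Phi(w)=J_t(z;v,w;V_T)-V_t(z)-V_T(z^\circ)$ satisfies
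\[
|\Phi(w_0)|\le Kc,\qquad \Phi(w)\le K(c+\|w-w_0\|^2).
\]
The upper bound in \eqref{add} follows from \eqref{fact} and \eqref{dpp}.

For the lower bound, choose $v'$ with $\Gamma_{t+T}(z;v')\le V_{t+T}(z)+1$. Let $v$ be its restriction to $[0,t)$, and let $\bar u$ be the saddle point for $\GG^{v'}$ with horizon $t$. By \eqref{near} and Proposition \ref{p:LQ}(iv), $\|v-\bar u_1\|^2\le Kc$. So $(v,\bar u_2)$ gives $\E|X(t)|^2\le Kc$. Also $J_t(z;v,\bar u_2)\ge V_t(z)$ by \eqref{rep}. Therefore
\[
V_{t+T}(z)+1\ge J_t(z;v,\bar u_2;V_T)\ge V_t(z)+V_T(z^\circ)-Kc .
\]

By \eqref{add}, the continuous function $T\mapsto V_T(z^\circ)$ is additive up to a bounded error. Fekete's lemma gives $\rho$ with $|V_T(z^\circ)-\rho T|\le K$, and \eqref{osc} gives $\|g_T\|_*\le K$. The Arzel\`a--Ascoli theorem provides locally uniformly convergent subsequences. These converge in $\|\cdot\|_*$, because \eqref{add} yields $|g_T(z)-g_{T'}(z)|\le K(1+e^{-\mu t}|x|^2)$ for $T,T'\ge t$.
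\end{proof}

It remains to rule out oscillations of $g_T$. We shall perturb the law of the regime. A general plan could amplify this perturbation by using the remote past of $\theta$ to encode its present value, so we first remove that possibility.

For a plan $v$, let $\cG^v_{t-}=\mathcal F^0_t\vee\sigma(v(s):s<t)$. Call $v$ \emph{Markov} if its action at each partition point $t_k$ is a function of the public history $\cG^v_{t_k-}$, of $\theta_{t_k}$ and of a fresh coordinate of $\zeta$. Part (ii) below adapts the standard proof of filter stability under (A3); see \cite{AZ,BCL}.

\begin{lemma}\label{l:mix}
\begin{description}
\item[(i)] For each $z$ and $v\in\cV_T$, there is a Markov plan with the same $\Gamma_T(z;\cdot)$.
\item[(ii)] Let $v$ be Markov, $s\le t\le T$ and $1<r<\infty$. Let $Y\in L^{r'}$ be a function of $\alpha|_{[0,s]}$, and let $\Psi\in L^r$ be measurable with respect to $\cG^v_T\vee\sigma(\theta|_{[t,T]})$. Then
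\[
\big|\E\big[Y(\Psi-\E[\Psi|\cG^v_{t-}])\big]\big|\le Ke^{-2\lambda_*(t-s)/r}\|Y\|_{r'}\|\Psi\|_r .
\]
\end{description}
\end{lemma}

\begin{proof}
(i) At $t_k$, draw the action from the conditional law of $v(t_k)$ given $(\cG^v_{t_k-},\theta_{t_k})$. By induction and the Markov property, for every $t$ the joint law of $\theta_t$ and the public history up to $t$ is unchanged. Against a control that depends on the public history, $y(t)$ is a function of that history. Hence the payoff is unchanged.

(ii) Given $(\cG^v_{t-},\theta_t)$, the variables $Y$ and $\Psi$ are independent. So the expectation in question equals $\E[\Psi\,\mathcal DY]$, where
\[
\mathcal DY=\E[Y|\cG^v_{t-},\theta_t]-\E[Y|\cG^v_{t-}].
\]
The operator $\mathcal D$ has norm at most $2$ on $L^1$. By interpolation, it suffices to bound its norm on $L^\infty$ by $2e^{-2\lambda_*(t-s)}$.

For $t'\ge s$, consider the row vectors with entries $p(a)=\PP(\theta_{t'}=a|\cG^v_{t'})$ and $\tilde p(a)=\E[Y1_{\{\theta_{t'}=a\}}|\cG^v_{t'}]$. Between partition points, both solve $\dot p=p\Lambda$. At a partition point, Bayes' rule multiplies their $a$-th entries by the same factor, because $v$ is Markov. So $\phi=\tilde p/p$ does not jump on the support of $p$, and between partition points
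\[
\dot\phi(a)=\sum_{a'\ne a}\frac{p(a')\lambda_{a'a}}{p(a)}\big(\phi(a')-\phi(a)\big).
\]
If $\phi$ is largest at $a$ and smallest at $a'\neq a$, then
\[
\dot\phi(a)-\dot\phi(a')\le-\lambda_*\Big(\frac{p(a')}{p(a)}+\frac{p(a)}{p(a')}\Big)\big(\phi(a)-\phi(a')\big)\le-2\lambda_*\big(\phi(a)-\phi(a')\big).
\]
The oscillation of $\phi$ is at most $2\|Y\|_\infty$ at time $s$. Just before $t$ it is therefore at most $2e^{-2\lambda_*(t-s)}\|Y\|_\infty$, and it dominates $|\mathcal DY|$.
\end{proof}

\begin{theorem}\label{t:concave}
Let (A1)--(A3) hold. There are $\gamma\in(0,1)$ and $T_0$ such that
\[
V_{T+s}(z)+V_{T-s}(z)-2V_T(z)\le KT^{-\gamma}(1+|x|^2)
\]
for all $z$, all $T\ge T_0$ and all $0\le s\le1$.
\end{theorem}

\begin{proof}
Choose a Markov plan $v$ with $\Gamma_T(z;v)\le V_T(z)+1/T$. Put $\GG=\GG^v$, and let $\bar y=(\bar X,\bar u)$ be given by Proposition \ref{p:LQ}. Then
\begin{equation}\label{almost}
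J_T(z;\bar u)=U_T(z;\GG)\le V_T(z)+1/T .
\end{equation}
Take $r_0>2$ close enough to $2$ for all the local operators below. Fix $r\in(r_0',2)$ and define $r_1$ by $1/r_1=1/r+1/r_0$, so that $1<r_1<r_0/2$. Let $L=\lfloor\sqrt T\rfloor$.

\emph{Step 1. Conditional payoffs accrue at rate $\rho$.} Put $F(t,t')=\int_t^{t'}[\ell(\alpha,\bar y)-\rho]$. We claim that, for some $\gamma_1>0$,
\begin{equation}\label{block}
\|F(t,t')\|_{r_0/2}\le KL\varkappa,\qquad\big\|\E[F(t,t')|\cG_{t-}]\big\|_{r_1}\le KL^{1-\gamma_1}\varkappa,\qquad 0\le t'-t\le L .
\end{equation}
The first bound follows from Proposition \ref{p:LQ}(i). By H\"older's inequality, the second follows once the conditional expectation is bounded by $K\varkappa$ in $L^1$.

Let $w$ be the best response to $v$, and let $y^*=(X^*,v,w)$. By \eqref{near}, $\|y^*-\bar y\|^2\le K/T$. Since $\|\bar y\|^2\le KT\varkappa$, this gives
\begin{equation}\label{swap}
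\E\int_0^T|\ell(\alpha,y^*)-\ell(\alpha,\bar y)|\,dt\le K\varkappa .
\end{equation}
Set $Y_t=\E[\int_t^T(\ell(\alpha,y^*)-\rho)\,|\,\cG_{t-}]$. By \eqref{cond} and Proposition \ref{p:compact}, $Y_t\ge-K(1+|X^*(t)|^2)$. So the negative part of $Y_t$ has mean at most $K\varkappa$.

By Proposition \ref{p:LQ}(iv), $(v,w)$ lies within $K\sqrt\varkappa$, in $L^2_\GG(0,t)$, of the saddle point with horizon $t$. Proposition \ref{p:LQ}(iii) and \eqref{rep} then give $J_t(z;v,w)\ge V_t(z)-K\varkappa\ge\rho t-K\varkappa$. Hence
\[
\E Y_t=\big[\Gamma_T(z;v)-\rho T\big]-\big[J_t(z;v,w)-\rho t\big]\le K\varkappa,
\]
and so $\E|Y_t|\le K\varkappa$. By \eqref{swap}, $\E[F(t,t')|\cG_{t-}]$ differs from $Y_t-\E[Y_{t'}|\cG_{t-}]$ by at most $K\varkappa$ in $L^1$. This proves \eqref{block}.

\emph{Step 2. Dilation of time.} Let $|\eta|\le1/T$ and $c=1+\eta$. Let $\PP^\eta$ be the law under which the generator of $\alpha$ is multiplied by $c$, all else being unchanged. This is the law of $(c^{-1/2}W(ct),\alpha_{ct})_{t\geq0}$ together with $\zeta$. The game with horizon $cT$ therefore becomes the game on $[0,T]$ with
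\[
dX^\eta=c(AX^\eta+Bu+b)\,dt+\sqrt c\,(CX^\eta+Du+\sigma)\,dW,\qquad J^\eta(u)=c\,\E^\eta\int_0^T\ell(\alpha,X^\eta,u)\,dt .
\]
Let $N_t$ count the jumps of $\alpha$, let $\pi(i)$ be the total jump rate from $i$, and put $M_t=N_t-\int_0^t\pi(\alpha)$. The density of $\PP^\eta$ on $\mathcal F_t$ is
\[
Z^\eta_t=(1+\eta)^{N_t}\exp\Big(-\eta\int_0^t\pi(\alpha)\Big),\qquad dZ^\eta=\eta Z^\eta_-\,dM .
\]
We have $|\log Z_t^\eta|\le2N_T/T+K$, and $N_T$ is stochastically dominated by a Poisson variable of mean $KT$. So each moment of $Z^\eta_t$ and of $1/Z^\eta_t$ is bounded uniformly in $t\le T$.

For $\nu\ge2$ and predictable $\phi$, Kunita's inequality \cite[Theorem 4.4.23]{App} gives
\[
\Big\|\int_t^{t'}\phi\,dM\Big\|_\nu\le K_\nu\sqrt{1+t'-t}\ \sup_{[t,t']}\|\phi\|_\nu .
\]
Apply it first to $Z^\eta$, and then to the mean-zero martingale $\Xi=Z^\eta+Z^{-\eta}-2$, for which $d\Xi=\eta(Z^\eta_--Z^{-\eta}_-)\,dM$. We get
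\begin{equation}\label{Z}
\|Z^\eta_{t'}-Z^\eta_t\|_\nu\le K_\nu T^{-1}\sqrt{1+t'-t},\qquad\|\Xi_{t'}-\Xi_t\|_\nu\le K_\nu T^{-3/2}\sqrt{1+t'-t}.
\end{equation}
In particular, $\|\Xi_t\|_\nu\le K_\nu/T$.

Since $r_0>2$, the control $\bar u$ is square integrable under $\PP^\eta$. From now on $X^\eta$ is the state it generates. Let $2G^\eta(e)$ be the derivative of $J^\eta$ at $\bar u$ in a $\GG$-adapted direction $e=(0,e_2)$, and let $\|e\|_{(\eta)}$ be the $L^2$ norm under $\PP^\eta$. By \eqref{rep} and (A1), both for the horizon $cT$,
\begin{equation}\label{upper}
V_{cT}(z)\le\sup_eJ^\eta(\bar u+e)\le J^\eta(\bar u)+\sup_e\Big[2G^\eta(e)-\frac\delta2\|e\|_{(\eta)}^2\Big].
\end{equation}

Let $\bar f,\bar g$ be the drift and diffusion coefficients of $\bar X$, and put $\cT_\eta\xi=\cL(\eta A\xi,(\sqrt c-1)C\xi)$. Then
\begin{equation}\label{Xeta}
X^\eta-\bar X=(I-\cT_\eta)^{-1}\cL\big(\eta\bar f,(\sqrt c-1)\bar g\big).
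\end{equation}
For large $T$, the families $\eta^{-1}\cT_\eta$ and $(I-\cT_\eta)^{-1}$ are local by Lemma \ref{l:local}. Hence
\[
X^\eta=\bar X+\eta\cL(\bar f,\bar g/2)+O(\eta^2\sqrt\varkappa)
\]
in the norms $|\cdot|_{r_0,k}$, uniformly in $k$.

\emph{Step 3. The second difference at fixed controls.} By the last expansion,
\[
c\int_0^T\ell(\alpha,X^\eta,\bar u)\,dt=\rho T+F(0,T)+\eta F'+O(\eta^2T\varkappa)\quad\text{in }L^{r_0/2},
\]
where $F'$ does not depend on $\eta$ and $\|F'\|_{r_0/2}\le KT\varkappa$. Using \eqref{Z} and $\E\Xi_T=0$, we obtain
\begin{align*}
J^\eta(\bar u)+J^{-\eta}(\bar u)-2J_T(z;\bar u)&=\E[\Xi_TF(0,T)]+\eta\,\E[(Z^\eta_T-Z^{-\eta}_T)F']+O(\varkappa/T)\\
&=\E[\Xi_TF(0,T)]+O(\varkappa T^{-1/2}).
\end{align*}
Cut $[0,T]$ at the multiples of $L$. For one of the resulting intervals $[t,t']$, write $F=F(t,t')$ and $t_-=(t-L)^+$. Since $\Xi$ is a martingale,
\[
\E[\Xi_TF]=\E[(\Xi_{t'}-\Xi_{t_-})F]+\E\big[\Xi_{t_-}(F-\E[F|\cG_{t-}])\big]+\E\big[\Xi_{t_-}\E[F|\cG_{t-}]\big].
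\]
The last two terms vanish if $t=0$. Otherwise Lemma \ref{l:mix}(ii) applies to the middle term, because $\bar y$ is $\GG$-adapted. With \eqref{block} and \eqref{Z}, the three terms are bounded by $K\varkappa$ times $T^{-3/2}L^{3/2}$, $T^{-1}Le^{-\mu L}$ and $T^{-1}L^{1-\gamma_1}$, respectively. There are at most $2T/L$ intervals, so
\begin{equation}\label{second}
J^\eta(\bar u)+J^{-\eta}(\bar u)-2J_T(z;\bar u)\le K\varkappa\big(\sqrt{L/T}+L^{-\gamma_1}\big).
\end{equation}

\emph{Step 4. Player 2 gains little by changing her response.} First let $e$ be bounded and supported in $I_k$. Since $r<2$, H\"older's inequality and the moments of $1/Z^\eta_T$ give $|e|_{r,k}\le K\|e\|_{(\eta)}$. Put $\Theta=\sqrt\varkappa\,\|e\|_{(\eta)}$ and
\[
\Psi_l=\int_{I_l}\langle H\bar y+q,\cN e\rangle\,dt,\qquad\Psi=\sum_{l\ge k}\Psi_l .
\]
Locality gives $\|\Psi_l\|_{r_1}\le Ke^{-\mu(l-k)}\Theta$. As in \eqref{Xeta}, the responses to $e$ of the dilated and the original state differ by at most $K|\eta|e^{-\mu(l-k)}|e|_{r,k}$ in $|\cdot|_{r,l}$. Therefore
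\[
G^\eta(e)=\E[Z^\eta_T\Psi]+O(\Theta/T).
\]
In $\E[Z_T^\eta\Psi_l]$ we may replace $T$ by $(l+1)\wedge T$. Then \eqref{Z} and summation over $l$ yield
\[
G^\eta(e)=\E\big[Z^\eta_{(k-L)^+}\Psi\big]+O(\Theta\sqrt L/T).
\]
For every event $E\in\cG_{k-}$, the direction $1_Ee$ is $\GG$-adapted. The stationarity of $\bar u$ thus gives $\E[\Psi|\cG_{k-}]=0$. So the remaining expectation vanishes if $k\le L$, and it is $O(e^{-\mu L}\Theta)$ otherwise, by Lemma \ref{l:mix}(ii). Hence $|G^\eta(e)|\le K\Theta\sqrt L/T$.

Now sum over the at most $T+1$ intervals $I_k$ by the Cauchy--Schwarz inequality, and use the density of bounded controls. This gives $|G^\eta(e)|\le K\sqrt{\varkappa L/T}\,\|e\|_{(\eta)}$ for all directions $e$. By \eqref{upper},
\begin{equation}\label{response}
V_{(1+\eta)T}(z)\le J^\eta(\bar u)+K\varkappa L/T .
\end{equation}

Finally, add \eqref{response} for $\eta=s/T$ and $\eta=-s/T$, and use \eqref{second} and \eqref{almost}. The theorem follows with $\gamma=\min\{1/4,\gamma_1/2\}$.
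\end{proof}

\begin{corollary}\label{c:slow}
Under (A1)--(A3), $\|V_{T+s}-V_T-\rho s\|_*\le KT^{-\gamma/2}$ for large $T$ and $0\le s\le1$.
\end{corollary}

\begin{proof}
Put $d_k=g_{T+(k+1)s}(z)-g_{T+ks}(z)$ and $N=\lceil T^{\gamma/2}\rceil$. For $|k|\le N$, Theorem \ref{t:concave} gives $d_{k+1}\le d_k+KT^{-\gamma}\varkappa$. Sums of consecutive $d_k$ are bounded in modulus by $K\varkappa$. Summing over $0\le k<N$ gives $Nd_0\ge-K\varkappa(1+N^2T^{-\gamma})$. Summing over $-N<k\le0$ gives $Nd_0\le K\varkappa(1+N^2T^{-\gamma})$.
\end{proof}

\section{The turnpike property}\label{s5}

For $v\in\cV_t$ and $T\ge t$, define the \emph{regret}
\[
R_T(z;v)=\inf_{v'\in\cV_T(v)}\Gamma_T(z;v')-V_T(z)=\Gamma_t(z;v;V_{T-t})-V_T(z)\ge0 .
\]
This is the total loss that Player 1 incurs in Problem (P-ZLQ)$_T$ by committing to $v$ on $[0,t)$. It cannot decrease when $v$ is extended. The next lemma shows that a small error in the continuation value is not amplified, however large $t$ is.

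\begin{lemma}\label{l:stable}
There is $\varepsilon_0>0$ such that, if $\varphi$ is Borel and $\varepsilon=\|\varphi-V_S\|_*\le\varepsilon_0$, then for all $t$, $z$ and $v\in\cV_t$,
\[
|\Gamma_t(z;v;\varphi)-\Gamma_t(z;v;V_S)|\le K\varepsilon\big(\varkappa+R_{t+S}(z;v)\big).
\]
\end{lemma}

\begin{proof}
Write $R=R_{t+S}(z;v)$ and $\Delta(w)=\Gamma_t(z;v;V_S)-J_t(z;v,w;V_S)\ge0$. Choose an extension $v'$ with $\Gamma_{t+S}(z;v')\le\Gamma_t(z;v;V_S)+1$, and let $w'$ be the best continuation of $w$. By \eqref{splice}, the two brackets in \eqref{near} for $(v',w')$ are at most $R+1$ and $\Delta(w)+1$. Hence $\E|X(t)|^2\le K(\varkappa+R+\Delta(w))$, and
\[
|J_t(z;v,w;\varphi)-J_t(z;v,w;V_S)|\le K\varepsilon\big(\varkappa+R+\Delta(w)\big).
\]
If $K\varepsilon_0\le1$, this gives $J_t(z;v,w;\varphi)\le\Gamma_t(z;v;V_S)+K\varepsilon(\varkappa+R)$ for all $w$. Letting $\Delta(w)\to0$ gives the opposite bound for the supremum.
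\end{proof}

\begin{theorem}\label{t:conv}
Let (A1)--(A3) hold. There is a continuous function $h$, convex in $p$, such that $\|V_T-\rho T-h\|_*\to0$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:stable} with $\varphi=g_{S'}+\rho S$ to plans whose regret $R_{t+S}$ tends to zero, and then exchange $S$ and $S'$. By Theorem \ref{t:value}, this gives
\begin{equation}\label{nonexp}
\|g_{t+S}-g_{t+S'}\|_*\le K\|g_S-g_{S'}\|_*\qquad\text{for all }t\ge0,
\end{equation}
whenever $\|g_S-g_{S'}\|_*\le\varepsilon_0$. By Proposition \ref{p:compact}, choose $T_k\to\infty$ with $g_{T_k}\to h$. By Corollary \ref{c:slow}, $g_{T_k+t}\to h$ for each fixed $t$. Take $S=T_k$ and $S'=T_l$ in \eqref{nonexp}, with $k$ large, and let $l\to\infty$. We obtain
\[
\sup_{t\ge0}\|g_{T_k+t}-h\|_*\le K\|g_{T_k}-h\|_*,
\]
and the right side tends to zero as $k\to\infty$.
\end{proof}

Put $\omega(S)=\sup_{T\ge S}\|g_T-h\|_*$, so that $\omega(S)\to0$. For $v\in\cV_t$, define the \emph{stationary regret}
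\[
R_\infty(z;v)=\Gamma_t(z;v;h)-\rho t-h(z),
\]
which involves no horizon.

\begin{theorem}\label{t:turnpike}
Let (A1)--(A3) hold.
\begin{description}
\item[(i)] There are $K,S_0$ such that, for all $z$, $t\ge0$, $v\in\cV_t$ and $T\ge t+S_0$,
\[
|R_T(z;v)-R_\infty(z;v)|\le K\omega(T-t)\big(1+|x|^2+\min\{R_T(z;v),R_\infty(z;v)\}\big).
\]
\item[(ii)] $h(z)+\rho t=\inf_{v\in\cV_t}\Gamma_t(z;v;h)$ for all $z$ and $t\ge0$.
\item[(iii)] For every $z$ and $\varepsilon>0$, there are $S<\infty$ and a process $v^\infty$ on $[0,\infty)$, whose restrictions to bounded intervals are plans, with the following property. For every $T\ge S$, some $v_T\in\cV_T$ coincides with $v^\infty$ on $[0,T-S)$ and satisfies $\Gamma_T(z;v_T)\le V_T(z)+\varepsilon$.
\end{description}
\end{theorem}

\begin{proof}
Lemma \ref{l:stable} with $S=T-t$ and $\varphi=h+\rho S$ gives $|R_T-R_\infty|\le K\omega(T-t)(\varkappa+R_T)$, provided $\omega(S_0)\le\varepsilon_0$. If also $K\omega(S_0)\le1/2$, then $R_T\le2R_\infty+\varkappa$. This proves (i). Letting $T\to\infty$ shows that $R_\infty\ge0$. Since $\inf_{v\in\cV_t}R_T=0$ for every $T$, (ii) follows.

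For (iii), we construct successive extensions $v^k\in\cV_k$ with $R_\infty(z;v^k)<\varepsilon/2$, starting from the empty plan. Given $v^k$, fix $\varepsilon'$ strictly between $R_\infty(z;v^k)$ and $\varepsilon/2$. For large $T$, (i) gives $R_T(z;v^k)<\varepsilon'$. So $v^k$ has an extension to $[0,T)$ with regret below $\varepsilon'$. Its restriction $v^{k+1}$ to $[0,k+1)$ also has $R_T<\varepsilon'$. By (i) again,
\[
R_\infty(z;v^{k+1})\le\varepsilon'+K\omega(T-k-1)(\varkappa+\varepsilon)<\varepsilon/2
\]
if $T$ was large enough. The $v^k$ define $v^\infty$.

Since $R_\infty=\lim_TR_T$ is monotone under extension, every restriction of $v^\infty$ has $R_\infty<\varepsilon/2$. Choose $S\ge S_0$ with $K\omega(S)(\varkappa+\varepsilon)<\varepsilon/2$. By (i), the restriction of $v^\infty$ to $[0,T-S)$ has $R_T<\varepsilon$, which is the assertion.
\end{proof}

\section{Failure of the exponential turnpike property}\label{s6}

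Exactly optimal plans need not exist, so the statement about trajectories concerns plans whose error tends to zero.

\begin{theorem}\label{t:example}
There is a game satisfying (A1)--(A3), with $n=2$, one public regime, three private regimes, no diffusion term and a state controlled only by Player 1, such that the following hold for some initial triple $z$.
\begin{description}
\item[(i)] For some $c>0$, $V_T(z)-\rho T-h(z)\ge c/T$ for all $T$ in an infinite arithmetic progression.
\item[(ii)] Let $X_T$ be the states generated by any plans $v_T$ with $\Gamma_T(z;v_T)-V_T(z)\to0$. There exist no process $X_\infty$ and function $\epsilon(\cdot)$ tending to zero at infinity such that
\[
\E|X_T(t)-X_\infty(t)|^2\le\epsilon(t)+\epsilon(T-t)\qquad\text{for all }0\le t\le T .
\]
\end{description}
\end{theorem}

\begin{proof}
\emph{Step 1. The game.} Identify $\R^2$ with $\mathbb C$; in this proof bars denote complex conjugates. Let $\theta$ take values in the cube roots of unity, being multiplied by $e^{2\pi\ii/3}$ at rate $2$ and by $e^{-2\pi\ii/3}$ at rate $1$. A belief is determined by its mean $m$, which ranges over a triangle containing the disc $|m|\le1/2$. Without signals, $\dot m=(-9/2+\ii\sqrt3/2)m$.

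The controls are $u_1=(f_1,f_2)\in\mathbb C^2$ and $u_2=(w_1,w_2,w_3)\in\mathbb C^3$. The state equation is $\dot X=(-1+\ii\sqrt3)X+f_1$, and
\begin{align*}
\ell={}&|f_1-x|^2+|x|^2+|f_2|^2+\re\big[(\theta\bar x+4\bar\theta)\bar f_2\big]-\chi\re\big[(-1+\ii\sqrt3)x+f_1\big]\\
&-|w_1|^2-|w_2|^2-|w_3|^2+\re\big[2\sqrt3\,\theta\bar w_1+\sqrt3\,\theta w_1\bar w_2+\theta\bar x\bar w_3\big],
\end{align*}
with $\chi>0$ chosen below. When $u_2=0$, the quadratic part of $\ell$ is at least $|u_1|^2/3$. When $x=0$ and $u_1=0$, it is at most $-(1-\sqrt3/2)|u_2|^2$. So (A1) holds, and (A2)--(A3) are clear.

Fix a disclosure and let $m_t=\E[\theta_t|\cG_t]$. Since $\ell$ is real-affine in $\theta$, we may replace $\theta$ by $m$. The controls $f_2,w_1,w_2,w_3$ do not affect the state and can be optimized pointwise. Completing squares leaves the integrand
\[
|\dot X-\ii\sqrt3X|^2+|X-m^2|^2+\psi(|m|^2)-\chi\re\dot X,\qquad\psi(s)=\frac{12s}{4-3s}-4s-s^2 .
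\]
On $[0,1]$ we have $\psi''\ge2$, while $\psi'(0)=-1$ and $\psi'(1/4)=768/169-9/2>0$. So $\psi$ has its minimum at some $s_0\in(0,1/4)$, and $\psi(s)-\psi(s_0)\ge(s-s_0)^2$. Take $\chi=\min\{s_0/2,(1/4-s_0)/\sqrt2\}$, the initial state $x=s_0$ and the uniform prior. By \eqref{rep},
\[
V_T(z)=\psi(s_0)T+\chi s_0+\inf\E\,\mathcal C_T,
\]
where the infimum is over disclosures and adapted $f_1$, and
\[
\mathcal C_T=\int_0^T\Big(|\dot X-\ii\sqrt3X|^2+|X-m^2|^2+\psi(|m|^2)-\psi(s_0)\Big)dt-\chi\re X(T).
\]

\emph{Step 2. The radial problem.} Let $\Upsilon(r)=\min_{0\le s\le1}[(r-s)^2+\psi(s)-\psi(s_0)]$. This function is convex, vanishes at $s_0$, and is at least $(r-s_0)^2/2$. For $r\in[s_0,1/4]$, the minimizer $s(r)$ is continuous, nondecreasing and lies in $[s_0,r]$. Define
\[
E_T=\min\Big\{\int_0^T(\dot r^2+\Upsilon(r))\,dt-\chi r(T):\ r(0)=s_0\Big\}.
\]
Taking $r=|X|$ shows that $\mathcal C_T\ge E_T$ pathwise. Waiting at $s_0$ is free, so $E_T$ is nonincreasing and $E_T\le-\chi s_0$. Moreover,
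\begin{equation}\label{mm}
\dot r^2+\Upsilon(r)\ge\frac1{\sqrt2}\Big|\frac d{dt}(r-s_0)^2\Big| .
\end{equation}
Hence $E_T$ has a finite limit $E_\infty$, and minimizers satisfy $r(T)\le s_0+\sqrt2\chi\le1/4$. Replacing $r(t)$ by $\max\{s_0,\min_{[t,T]}r\}$ does not increase the cost, so there is a nondecreasing minimizer $r$.

Suppose that $\sqrt3\,T\in2\pi\mathbb Z$. Let $X(t)=r(t)e^{\ii\sqrt3t}$ and $\hat m(t)=\sqrt{s(r(t))}\,e^{\ii\sqrt3t/2}$, so that $|\hat m|\le1/2$. By the splitting lemma \cite{AM}, if a belief is a convex combination of two others, there is a signal having those two as its posteriors. At each point $t_k$ of a fine partition, split the belief into $\pm\hat m(t_k)$. This is possible at time $0$, where the prior mean is zero. It remains possible afterwards, because between signals $m$ rotates at the same speed as $\hat m$ and shrinks, while $|\hat m|$ does not decrease.

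As the mesh tends to zero, $m^2\to\hat m^2$ uniformly, and $\mathcal C_T\to E_T$. Thus $\inf\E\,\mathcal C_T=E_T$ for these horizons. By Theorem \ref{t:conv},
\begin{equation}\label{ident}
\rho=\psi(s_0),\qquad h(z)=\chi s_0+E_\infty .
\end{equation}

\emph{Step 3. The cost of changing the phase.} Let $T$ be arbitrary. On a path where $|X|$ reaches $s_0/2$, \eqref{mm} gives
\begin{equation}\label{dip}
\mathcal C_T\ge\frac{s_0^2}{4\sqrt2}-\chi s_0+\min_{d\ge0}\Big(\frac{d^2}{\sqrt2}-\chi d\Big)\ge E_T+\frac{s_0^2}{12}.
\end{equation}
On any other path, write $X(t)=|X(t)|e^{\ii(\sqrt3t+\phi(t))}$ with $\phi$ continuous and $\phi(0)=0$. Then
\begin{equation}\label{phase}
\mathcal C_T\ge E_T+\frac{s_0^2}4\int_0^T\dot\phi^2dt+\frac{\chi s_0}2\big[1-\cos(\sqrt3\,T+\phi(T))\big].
\end{equation}
Let $\sqrt3\,T\in\pi+2\pi\mathbb Z$. If $|\phi(T)|\ge\pi/2$, the integral is at least $\pi^2/(4T)$. Otherwise the last bracket is at least $1$. In all cases $\mathcal C_T\ge E_\infty+c/T$ for a constant $c>0$. With \eqref{ident}, this proves (i).

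For the plans in (ii), $\Gamma_T(z;v_T)\ge\rho T+\chi s_0+\E\,\mathcal C_T$. Theorem \ref{t:conv} and \eqref{ident} therefore give $\E[\mathcal C_T-E_T]\to0$. By \eqref{dip}, $|X_T|>s_0/2$ throughout, with probability tending to one. By \eqref{phase}, for each fixed $S$,
\[
X_T(T-S)/|X_T(T-S)|\longrightarrow e^{-\ii\sqrt3S}\quad\text{in probability.}
\]
Put $T'=T+\pi/\sqrt3$. At the time $T-S$, the states $X_T$ and $X_{T'}$ point in asymptotically opposite directions, so
\[
\liminf_{T\to\infty}\E|X_T(T-S)-X_{T'}(T-S)|^2\ge s_0^2 .
\]
An estimate as in (ii) would bound the left side by $2\epsilon(S)+2\epsilon(S+\pi/\sqrt3)$, which is impossible for large $S$.
\end{proof}

\begin{remark}
If $\theta$ is made public, the same game satisfies \eqref{exp} by Remark \ref{r:fixed}. The failure is therefore caused by private information. The affine terms are also needed, since without them the saddle states of all disclosures decay exponentially to zero. We do not know a general upper bound for $\omega(T)$, nor whether Theorem \ref{t:conv} holds when $\theta$ is merely irreducible or when both players have private regimes.
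\end{remark}

\end{document}
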